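# THE COST OF LOCALIZED RETRAINING IN NETWORKS WITH TWO HIDDEN LAYERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of neurons that a network with two hidden layers needs to approximate all $[0,1]$-valued step functions on a grid of $n^s$ cubes, $s\ge2$, when each cube has one weight of its own and only this weight is retrained if the value on the cube changes. Let the mean error be $1/n$, and let the weights be bounded by a sufficiently large fixed power of $n$. For every nondecreasing Lipschitz sigmoidal response function that approaches its limits at a power rate, the exact order is $n^{(s+1)/2}$. The construction of Chui, Li, and Mhaskar uses order $n^s$. With two weights per cube the order falls to $n^{s/2}$, up to a logarithmic factor. With one weight per cube and no bound on the weights, it is $n^{(s+1)/2}$ for the ramp function, $n^{s/2}$ for the logistic function, and $n^s$ for the Heaviside function and the rectifier.

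## 1. Introduction

Chui, Li, and Mhaskar [3] asked for networks in which a local change of the target function can be followed by retraining a small part of the network. They showed that one hidden layer of Heaviside neurons does not suffice in dimension $s\ge2$, and that two hidden layers do. For a grid of $n^s$ cubes, their network has $(2s+1)n^s$ neurons, and the average of the target over each cube is held in a single weight. The cost of localization with one hidden layer was studied further in [4] and by Hahm and Hong [7]. The networks with two hidden layers of De Ryck, Lanthaler, and Mishra [5] attain higher orders of approximation, but still spend a fixed number of neurons on every cube.

Much smaller networks are known when retraining is not restricted. Huang [8] fits $T$ samples with $O(\sqrt T)$ neurons in two hidden layers. Shen, Yang, and Zhang [12] obtain the mean accuracy of a grid of $n^s$ cubes for Hölder functions with $O(n^{s/2})$ rectifier neurons in three hidden layers. Nagler [10] gives sharp rates for deeper rectifier networks. These results do not limit the number of weights that depend on one value of the target.

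Our purpose is to find out how far the network of [3] can be reduced while keeping both its depth and its one weight per cube. Counting weights shows that order $n^{s/2}$ neurons are necessary, and we know of no better lower bound in the literature. We prove that the true order is $n^{(s+1)/2}$ for nondecreasing Lipschitz sigmoidal functions with tails of power decay, when the error is $1/n$ and the weights are bounded by a large fixed power of $n$. The reason is geometric: the cubes served by one neuron of the second layer must lie on a bounded number of convex surfaces. We then remove the bound on the weights, and find that the answer depends on the slopes of the response function. Finally, we show that a second weight per cube removes the obstruction, up to a logarithmic factor.

Several ingredients have a history. Sharing one first layer among many groups of data is an idea found in [8, 12]. Proposition 3.1 is the packing argument of Dudley [6] and of Bronshtein and Ivanov [2]. Rescaling a triangular system until it is nearly diagonal resembles the degenerations of Strassen [13]. In §4 we use Behrend's device [1] of summing the squares of digits. The configurations built there are related to the minimal distance problem for points and lines, for which see Hunter, Pohoata, Verstraete, and Zhang [9] and Pohoata [11]. Here such configurations must partition the whole grid, share their hyperplanes, and be recognizable by one hidden layer.

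## 2. Retraining a single weight

Throughout, $s\ge2$ and $n\ge2$ are integers, $Q:=[0,1)^s$, $\lambda$ is Lebesgue measure, and $\|\cdot\|$ is the norm of $L^1(Q)$. The letters $c,C$ denote positive constants depending only on $s$ and the response function $\sigma$. We write $X\asymp Y$ if $cY\le X\le CY$.

Let $G:=\{0,\dots,n-1\}^s$. The *cells* are the cubes $R_m:=(m+Q)/n$, $m\in G$, and we often identify a cell with its index. For $a\in[0,1]^G$, put
$$S_a:=\sum_{m\in G}a_m\chi_{R_m}.$$
A network with two hidden layers of widths $N_1,N_2$ evaluates a function
$$P(x)=\sum_{l=1}^{N_2}\gamma_l\,\sigma\Big(\sum_{j=1}^{N_1}v_{l,j}\,\sigma(w_j\cdot x+b_j)+b'_l\Big).\tag{2.1}$$
It has $N_1+N_2$ neurons. Its *weights* are the numbers $\gamma_l,v_{l,j},b_j,b_l'$ and the components of the $w_j$.

**Definition 2.1.** A *$k$-weight scheme of accuracy $\varepsilon$* is a family of networks $P_a$, $a\in[0,1]^G$, of the form (2.1) and with common widths, such that
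$$\|P_a-S_a\|\le\varepsilon\quad\text{for all }a,\tag{2.2}$$
and the following holds. Each cell *owns* at most $k$ weights, and no weight has two owners. A weight owned by $m$ is a function of $a_m$ alone. The remaining weights do not depend on $a$.

We write $\nu_k(n,\varepsilon,W)$ for the least number of neurons in such a scheme whose weights are at most $W$ in absolute value. The value $W=\infty$ is allowed.

To approximate $f:Q\to[0,1]$, one takes for $a_m$ the average of $f$ over $R_m$. A modification of $f$ on $r$ cells then affects at most $kr$ weights. For Lipschitz $f$ we have $\|f-S_a\|=O(1/n)$, so $\varepsilon=1/n$ is a natural accuracy. Up to an affine change of variables, the proof of Theorem 2.3 in [3] gives a one-weight scheme of any accuracy with $(2s+1)n^s$ neurons.

If $\varepsilon\le1/4$, at least half of the cells own a weight. Otherwise, changing the data from $0$ to $1$ on the other cells would move $S_a$ by more than $1/2$ and leave $P_a$ fixed. Hence, for every $\sigma$ and $k$,
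$$\nu_k(n,\varepsilon,\infty)\ge c\,n^{s/2},\qquad 0<\varepsilon\le 1/4.\tag{2.3}$$

We call $\sigma$ a *sigmoid* if it is nondecreasing and Lipschitz, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Our main result improves the exponent in (2.3) when $k=1$. Its second part shows that, at high accuracy, nothing essential is gained by dropping the ownership rule.

**Theorem 2.2.** *Let $\sigma$ be a sigmoid. There is $\varepsilon_0=\varepsilon_0(s,\sigma)>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $A\ge1$.*

(a) *Every one-weight scheme of accuracy $\varepsilon$ with weights bounded by $\varepsilon^{-A}$ satisfies*
$$N_1+A^{(s+1)/2}n^{(s-1)/2}N_2\ge c\,n^s.\tag{2.4}$$
*In particular, $\nu_1(n,\varepsilon,\varepsilon^{-A})\ge c\,(n/A)^{(s+1)/2}$.*

(b) *Let also $\varepsilon\le n^{-8s}$. Let $P_a$, $a\in[0,1]^G$, be networks with common widths and weights bounded by $\varepsilon^{-A}$ that satisfy (2.2). Assume only that changing one entry of $a$ always changes at most one weight. Then $N_1+N_2\ge cA^{-1}(n/A)^{(s+1)/2}$.*

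To control the weights in the matching construction, we assume that for some $\beta\in(0,1)$,
$$\sigma(-t)+1-\sigma(t)\le Ct^{-\beta},\qquad t>0.\tag{2.5}$$
The logistic function $(1+e^{-t})^{-1}$, the function $\frac12+\frac1\pi\arctan t$, and the ramp $t_+-(t-1)_+$ are sigmoids with this property.

**Theorem 2.3.** *Let $\sigma$ be a sigmoid satisfying (2.5). There is $A_0=A_0(s,\sigma)\ge1$ such that*
$$\nu_1\big(n,\varepsilon,(n/\varepsilon)^{A_0}\big)\le C\,n^{(s+1)/2},\qquad 0<\varepsilon\le1/2.$$

For such $\sigma$ and each fixed $A\ge2A_0$, the quantity $\nu_1(n,1/n,n^A)$ therefore has the exact order $n^{(s+1)/2}$ as $n\to\infty$. Even at the fixed accuracy $\varepsilon_0$, polynomially bounded weights force at least order $(n/\log n)^{(s+1)/2}$ neurons.

Whether very large weights help depends on the response function.

**Theorem 2.4.** *Let $\sigma$ be a sigmoid that is continuously differentiable outside a finite set, and let $\kappa$ be the infimum of the positive values of $\sigma'$ there. There is $\varepsilon_0=\varepsilon_0(s,\sigma)>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
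$$\nu_1(n,\varepsilon,\infty)\asymp\begin{cases}n^{(s+1)/2}&\text{if }\kappa>0,\\ n^{s/2}&\text{if }\kappa=0.\end{cases}$$

The ramp belongs to the first case and the logistic function to the second. By Theorem 2.2, for small $\varepsilon$ and large $n$, the saving in the second case requires weights as large as $\varepsilon^{-cn^{1/(s+1)}}$.

For two other familiar response functions, one weight per cell permits no saving in order.

**Theorem 2.5.** *Let $\sigma$ be the Heaviside function $\chi_{[0,\infty)}$ or the rectifier $t_+$. There is $\varepsilon_0>0$ such that $\nu_1(n,\varepsilon,\infty)\asymp n^s$ for $0<\varepsilon\le\min(\varepsilon_0,1/n)$.*

## 3. Proofs of the results of §2

We begin with two geometric estimates.

**Proposition 3.1.** *Let $0<\delta\le1$. Suppose that $x_1,\dots,x_T\in Q$ and unit vectors $w_1,\dots,w_T$ satisfy $w_i\cdot(x_i-x_j)\ge\delta$ for all $i\ne j$. Then $T\le C\delta^{-(s-1)/2}$.*

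*Proof.* Choose $t_i\ge1$ so that $z_i:=x_i+t_iw_i$ lies on the sphere $|z|=\sqrt s+1$. For $i\ne j$,
$$(z_i-z_j)\cdot(x_i-x_j)\ge|x_i-x_j|^2+2\delta\ge2\sqrt{2\delta}\,|x_i-x_j|.$$
Hence $|z_i-z_j|\ge2\sqrt{2\delta}$. The sphere contains at most $C\delta^{-(s-1)/2}$ points with this separation. $\square$

A *monotone ridge function* is a function $F(w\cdot x)$ with $|w|=1$ and $F$ nondecreasing. Since a cell has diameter $\sqrt s/n$, every slab $Z$ of width $\delta$ satisfies
$$\lambda(Z\cap R_m)\le\delta\,(\sqrt s/n)^{s-1}.\tag{3.1}$$

**Proposition 3.2.** *Let $\Sigma\subseteq G$, $\alpha>0$, $q>1$, and let $\Lambda\ge1$ be an integer. For each $m\in\Sigma$, let $\psi_m$ be a monotone ridge function, and let $E_m\subseteq R_m$ have measure at least $n^{-s}/2$. Suppose that on $E_m$,*
$$\alpha\le\psi_m<\alpha q^\Lambda\qquad\text{and}\qquad\psi_m>q\,\psi_{\tilde m}\quad(\tilde m\in\Sigma\setminus\{m\}).$$
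*Then $|\Sigma|\le C\Lambda^{(s+1)/2}n^{(s-1)/2}$.*

*Proof.* Let $w_m$ be the unit direction of $\psi_m$. For each $m$ there are a level $i(m)\in\{0,\dots,\Lambda-1\}$ and a subset of $E_m$ of measure at least $n^{-s}/(2\Lambda)$ on which
$$\alpha q^{i(m)}\le\psi_m<\alpha q^{i(m)+1}.$$
By (3.1), this subset contains points $x_m,y_m$ with
$$w_m\cdot(x_m-y_m)\ge\delta:=\big(4s^{(s-1)/2}\Lambda n\big)^{-1}.$$
If $m\neq\tilde m$ have the same level $i$, then
$$\psi_m(x_{\tilde m})<q^{-1}\psi_{\tilde m}(x_{\tilde m})<\alpha q^i\le\psi_m(y_m).$$
Monotonicity gives $w_m\cdot x_{\tilde m}<w_m\cdot y_m\le w_m\cdot x_m-\delta$. By Proposition 3.1, each of the $\Lambda$ levels contains at most $C(\Lambda n)^{(s-1)/2}$ cells. $\square$

The next proposition extracts such ridge functions from a network. The error is controlled only in the mean, so we use random data to find points at which the network is reliable.

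**Proposition 3.3.** *Let $\sigma$ be nonnegative and nondecreasing, let $q\ge2$ be an integer, and let $0<\eta\le1/(4q)$. Let $G'\subseteq G$, and let $\mathcal A$ consist of the arrays with values in $\{0,1/q,\dots,1\}$ on $G'$ and value $0$ elsewhere. Suppose that networks $P_a$, $a\in\mathcal A$, satisfy (2.2), that each $m\in G'$ owns exactly one weight, which is one of the $v_{l,j}$, and that all other weights are constant on $\mathcal A$.*

*After discarding at most $2(q+1)^2\varepsilon n^s/\eta$ cells, we can divide $G'$ into at most $N_2$ classes with the following property. For each class $\Sigma$ there are a number $\gamma>0$, equal to some $|\gamma_l|$, monotone ridge functions $\psi_m$, and sets $E_m\subseteq R_m$ of measure at least $n^{-s}/2$, such that for $m\in\Sigma$ and $x\in E_m$:*

(i) *there are $u_0<\dots<u_q$ with $\min_i(u_{i+1}-u_i)=\psi_m(x)$ and*
$$\big|\gamma\big(\sigma(u_{i+1})-\sigma(u_i)\big)-1/q\big|<2\eta,\qquad0\le i<q;$$

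(ii) *$\psi_m(x)>q\,\psi_{\tilde m}(x)$ for every $\tilde m\in\Sigma\setminus\{m\}$.*

*Each $\psi_m$ is a positive multiple of the output of a neuron of the first layer. If the weights are bounded by $W$, the multiplier is at most $2W/q$.*

*Proof.* Choose $a$ uniformly from $\mathcal A$. Say that $a$ *fails* at $x$ if $|P_a(x)-S_a(x)|\ge\eta$. Call $x$ *good* if the probability of failure at $x$ is less than $(q+1)^{-2}$. By Markov's inequality, the integral of this probability over $Q$ is at most $\varepsilon/\eta$. Thus the points that are not good have measure at most $(q+1)^2\varepsilon/\eta$.

Let $E_m$ be the set of good points of $R_m$, and discard $m$ if $\lambda(E_m)<n^{-s}/2$. The number of discarded cells is within the stated bound.

At a good point $x$ we have the following property.

(∗) Given one or two cells of $G'$, the other data can be fixed so that no choice of values on the given cells fails at $x$.

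Indeed, otherwise the probability of failure would be at least $(q+1)^{-2}$.

Fix $l$, and let $\Sigma$ consist of the remaining cells that own a weight $v_{l,j}$ for some $j$. For $m\in\Sigma$, denote this weight by $t_m(a_m)$, and let $\phi_m(x)=\sigma(w_j\cdot x+b_j)\ge0$ be the function that it multiplies. Changing data in $\Sigma$ affects only the $l$th term of (2.1).

Let $x\in E_m$, and apply (∗) to the cell $m$. There are constants $z,z'$ such that
$$\big|z'+\gamma_l\,\sigma\big(z+t_m(i/q)\phi_m(x)\big)-i/q\big|<\eta,\qquad 0\le i\le q.\tag{3.2}$$
These outputs increase strictly with $i$. Hence $\gamma_l\neq0$, $\phi_m(x)>0$, and
$$\Delta_{m,i}:=\operatorname{sgn}(\gamma_l)\,\big(t_m((i+1)/q)-t_m(i/q)\big)>0,\qquad 0\le i<q.$$
Put $\gamma:=|\gamma_l|$ and $\psi_m:=(\min_i\Delta_{m,i})\,\phi_m$. Listing the arguments of $\sigma$ in (3.2) in increasing order gives (i). The bound on the multiplier follows from $\sum_i\Delta_{m,i}\le2W$.

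Now apply (∗) at the same point to the cells $m,\tilde m$. The output for $(a_m,a_{\tilde m})=((i+1)/q,\,0)$ exceeds the output for $(a_m,a_{\tilde m})=(i/q,\,1)$. Since $\sigma$ is nondecreasing,
$$\Delta_{m,i}\,\phi_m(x)>\sum_{h=0}^{q-1}\Delta_{\tilde m,h}\,\phi_{\tilde m}(x)\ge q\,\psi_{\tilde m}(x).$$
Taking the minimum over $i$ proves (ii). $\square$

For a one-weight scheme with $\varepsilon\le1/4$, we always take $G'$ to be the set of cells that own one of the $v_{l,j}$. There are $(s+1)N_1+2N_2$ other weights, so
$$|G'|\ge n^s/2-(s+1)N_1-2N_2.\tag{3.3}$$
If $\eta=1/(4q)$, at most $18q^3\varepsilon n^s$ cells are discarded. If, in addition, $\sigma$ has Lipschitz constant $L_\sigma$, then (i) gives
$$\psi_m\ge\alpha:=(2q\gamma L_\sigma)^{-1}\quad\text{on }E_m.\tag{3.4}$$

*Proof of Theorem 2.2.* Put $W:=\varepsilon^{-A}$, $q:=\lfloor\varepsilon^{-1/4}\rfloor$, and $\eta:=1/(4q)$. For small $\varepsilon_0$ we have $q\ge\max(2,\varepsilon^{-1/5})$ and $4L_\sigma<1/\varepsilon$. In any application of Proposition 3.3 with these parameters,
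$$\psi_m\le2W/q\le4L_\sigma W^2\alpha<\varepsilon^{-3A}\alpha\le q^{15A}\alpha.$$
Together with (3.4) and (ii), this allows us to use Proposition 3.2 with $\Lambda=\lceil15A\rceil$ in each class. Therefore
$$|G'|\le\lfloor18\varepsilon^{1/4}n^s\rfloor+CA^{(s+1)/2}n^{(s-1)/2}N_2.\tag{3.5}$$
If $18\varepsilon_0^{1/4}\le1/4$, then (3.3) and (3.5) imply (2.4). This proves (a).

For (b), we may assume $N_1+N_2\le n^s$. Consider only data with values in $\{0,1/q,\dots,1\}$. Distinct arrays $a,a'$ satisfy $\|S_a-S_{a'}\|\ge n^{-s}/q\ge\varepsilon^{3/8}\ge3\varepsilon$, so
$$\|P_a-P_{a'}\|\ge\varepsilon.\tag{3.6}$$

Fix a cell $m$ and the data outside $m$. As $a_m$ varies, we obtain $q+1\ge3$ distinct weight vectors, any two of which differ in exactly one position. They must all differ in the same position $\pi$.

Change one of the fixed entries, and let $\pi'$ be the position for the new family. Suppose that $\pi'\ne\pi$. The weight in position $\pi$ is injective in $a_m$ in the first family and constant in the second. Thus corresponding vectors of the two families agree in position $\pi$ for at most one value of $a_m$. The same holds for $\pi'$. For some third value they differ in both positions, contrary to the hypothesis. Hence $\pi=\pi(m)$ depends only on $m$, and each weight depends only on the data in its fibre under the map $m\mapsto\pi(m)$.

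Suppose that a fibre has $r$ cells. Varying their data gives $(q+1)^r$ values of one weight, with the other weights fixed. As a function of any one weight, (2.1) is Lipschitz with constant at most $CN_2W^2$, uniformly on $Q$. By (3.6), for small $\varepsilon_0$,
$$\varepsilon^{-r/4}\le(q+1)^r\le1+CN_2W^3/\varepsilon\le\varepsilon^{-6A}.$$
Thus $r\le24A$. Form $G'$ by choosing one cell from each nonempty fibre of a weight $v_{l,j}$. Then Proposition 3.3 applies, and
$$|G'|\ge n^s/(24A)-(s+1)N_1-2N_2.$$
Since $18\varepsilon^{1/4}n^s\le18\varepsilon^{1/8}<1$, the first term on the right of (3.5) vanishes, and (b) follows. $\square$

For the constructions, write $d:=s-1$ and $\xi=(\xi',\xi_s)\in\mathbf R^d\times\mathbf R$. Call a subset of $G$ *additive* if it is the zero set of a function
$$\Phi(m)=\alpha_1(m_1)+\dots+\alpha_s(m_s),\tag{3.7}$$
where the $\alpha_i$ are integer-valued and bounded by $Cn$. The intersection of such a set with a product $X_1\times\dots\times X_s$ is again additive, with a larger $C$. To see this, add an integer exceeding $\max|\Phi|$ to each $\alpha_i$ outside $X_i$. Regarded as a step function on $Q$, $\Phi$ is a linear combination of $1$ and the $s(n-1)$ functions $\chi_{\{nx_i\ge j\}}$, with coefficients $O(n)$.

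Suppose that each cell is given a *slope* $p(m)\in[0,1/d]^d$. Put
$$\ell_m(\xi):=\xi_s-p(m)\cdot\xi',\qquad g(m,\tilde m):=\ell_m(\tilde m)-\ell_m(m),\qquad j_m:=\lfloor\ell_m(m)\rfloor.$$
Let $H_m^+$ and $H_m^-$ be the characteristic functions of the half-spaces $\ell_m(nx)<j_m+2$ and $\ell_m(nx)<j_m-1$. For $x\in R_{\tilde m}$ we have $|\ell_m(nx)-\ell_m(\tilde m)|<1$. Consequently, on $R_{\tilde m}$,
$$(H_m^+,H_m^-)=\begin{cases}(1,0)&\text{if }\tilde m=m,\\(0,0)&\text{if }g(m,\tilde m)\ge3,\\(1,1)&\text{if }g(m,\tilde m)\le-3.\end{cases}\tag{3.8}$$

**Proposition 3.4.** *Let $\sigma$ be a sigmoid and $0<\varepsilon\le1/2$. Suppose that $G$ is partitioned into $T$ additive blocks and that the slopes take $J$ values. Then $C(T+nJ)$ neurons suffice for each of the following schemes of accuracy $\varepsilon$:*

(a) *a one-weight scheme, if $g(m,\tilde m)\ge3$ for all distinct cells in the same block;*

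(b) *a two-weight scheme, if $|g(m,\tilde m)|\ge3$ for all such cells;*

(c) *a one-weight scheme, if $\sigma'$ takes arbitrarily small positive values and each block can be ordered so that $g(m,\tilde m)\ge3$ whenever $m$ precedes $\tilde m$.*

*Only weights $v_{l,j}$ are owned. If (2.5) holds, the weights in (a) and (b) can be bounded by $(n/\varepsilon)^{A_0}$, with $A_0=A_0(s,\sigma)$.*

*Proof.* We first use exact characteristic functions of half-spaces in the first layer. It contains the functions $\chi_{\{nx_i\ge j\}}$ and, for each pair $(p(m),j_m)$ that occurs, two further neurons evaluating $H_m^+$ and $H_m^-$. Since $|j_m|\le n$, it has at most $CnJ$ neurons. The second layer has two neurons for each block $\mathcal B$. Let $\Phi$ be the function (3.7) for this block.

In case (a) put $h_m:=H_m^+$, and in case (b) put $h_m:=H_m^+-H_m^-$. By (3.8), for $m\in\mathcal B$ the function $h_m$ equals $1$ on $R_m$ and $0$ on the other cells of $\mathcal B$. In particular, different cells of $\mathcal B$ have different pairs $(p(m),j_m)$. Choose a bounded function $\tau$ on $[0,1]$ with $\sigma(\tau(t))=(1+t)/3$. The contribution of $\mathcal B$ is
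$$3\sigma\Big(\Gamma\Phi+\tau(0)+\sum_{m\in\mathcal B}\big(\tau(a_m)-\tau(0)\big)h_m\Big)-3\sigma\big(\Gamma\Phi+\tau(0)\big).\tag{3.9}$$
The datum $a_m$ enters one weight in case (a) and two in case (b). On a cell $m\in\mathcal B$, the expression (3.9) equals $a_m$. On every other cell $|\Phi|\ge1$, so both arguments tend to the same infinity as $\Gamma\to\infty$. Thus (3.9) tends to zero there, uniformly in $a$.

In case (c), list the block in order as $m^1,\dots,m^r$, and put $h_i:=H^+_{m^i}$. Then $h_i$ is $1$ on $R_{m^i}$ and $0$ on $R_{m^l}$ for $l>i$. We need $h_i$ to be constant on the earlier cells as well, and so we prove (c) with the following additional hypothesis, which is to be read as part of its statement and will be verified where (c) is used:
$$g(m,\tilde m)\in3\mathbf Z\quad\text{for all }m,\tilde m\text{ in the same block}.\tag{3.10}$$
If $g(m,\tilde m)\le0$, then $\ell_m(nx)<\ell_m(m)+1<j_m+2$ on $R_{\tilde m}$, so $H_m^+=1$ there. Thus every $h_i$ is constant on every cell of the block, and the matrix of these values is triangular with unit diagonal.

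Choose points $\tau_r,\tau_{r-1},\dots,\tau_1$, in this order, at which $\sigma'$ is positive and
$$\sigma'(\tau_l)\le\frac{\varepsilon}{2r}\,\sigma'(\tau_i)\qquad(l<i).$$
Some linear combination $F$ of the $h_i$ equals $\tau_l$ on $R_{m^l}$ for every $l$. We now let the block contribute
$$\frac1\rho\,\sigma\Big(\Gamma\Phi+F+\rho\sum_{i=1}^r\frac{a_{m^i}}{\sigma'(\tau_i)}h_i\Big)-\frac1\rho\,\sigma(\Gamma\Phi+F).\tag{3.11}$$
Each datum again enters one weight. On $R_{m^l}$, the expression (3.11) does not depend on $\Gamma$, and as $\rho\to0$ it tends, uniformly in $a$, to
$$a_{m^l}+\sum_{i>l}a_{m^i}\frac{\sigma'(\tau_l)}{\sigma'(\tau_i)}h_i.$$
This is within $\varepsilon/2$ of $a_{m^l}$. Fix $\rho$ so that the error on the block is at most $2\varepsilon/3$. Outside the block, (3.11) tends uniformly to zero as $\Gamma\to\infty$.

In all cases, summing over the blocks and taking $\Gamma$ large gives error at most $3\varepsilon/4$. Now replace each first-layer function, with half-space given by the sign of an affine function $y(x)$, by $\sigma(\Gamma'y(x))$. These converge in $L^1(Q)$ as $\Gamma'\to\infty$. Since $\sigma$ is Lipschitz and the other weights are bounded uniformly in $a$, we obtain (2.2) for large $\Gamma'$.

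Finally, assume (2.5) in cases (a) and (b). The sum in (3.9) is $O(n^s)$, and there are at most $n^s$ blocks. Once $\Gamma$ exceeds a large multiple of $n^s$, the error before the replacement is therefore at most $Cn^s\Gamma^{-\beta}$. Each affine function $y$ has coefficients $O(n)$, and the coefficient of one variable is $\pm n$. Integration in that variable shows that the replacement changes a first-layer function by at most $C(\Gamma')^{-\beta}$ in norm. Each layer has $O(n^s)$ neurons and $|v_{l,j}|\le Cn\Gamma$, so the output changes by at most $Cn^{2s+1}\Gamma(\Gamma')^{-\beta}$. Hence $\Gamma$ and $\Gamma'$ may be taken to be fixed powers of $n/\varepsilon$. $\square$

For bounded $n$ we may use single cells as blocks and zero slopes. In the constructions below we therefore assume that $n$ is large.

*Proof of Theorem 2.3.* Let $K\ge1$ be an integer with $6dK^2\le n$, and let $L:=\lceil n/K\rceil$. For $m\in G$ write
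$$m'=Lu+r,\qquad u\in\{0,\dots,K-1\}^d,\quad r\in\{0,\dots,L-1\}^d.$$
Define the slope $p(m):=6u/L$ and the *height* $h:=m_s-3|u|^2$. The slopes lie in $[0,1/d]^d$ and take at most $K^d$ values. If $m$ and $\tilde m$ have the same $r$, then
$$g(m,\tilde m)=\tilde m_s-m_s-6u\cdot(\tilde u-u)=\tilde h-h+3|\tilde u-u|^2.\tag{3.12}$$

Take $K:=\lfloor\sqrt{n/(6d)}\rfloor$, and form blocks by fixing $r$ and $h$. These blocks are additive, and there are at most $2nL^d\le Cn^{(s+1)/2}$ of them. Distinct cells of a block have different $u$, so (3.12) is at least $3$. Also $nK^d\le n^{(s+1)/2}$. The theorem follows from Proposition 3.4(a). $\square$

*Proof of Theorem 2.4.* Suppose that $\kappa=0$. The lower bound is (2.3). For the upper bound, use the preceding slopes with
$$K:=\lfloor n^{(s-2)/(2s-2)}\rfloor,$$
which satisfies $6dK^2\le n$ for large $n$. Form blocks by fixing $r$ and the residue of $m_s$ modulo $3$. These are product sets, hence additive. Within a block, heights differ by multiples of $3$, so (3.12) gives (3.10).

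Order each block by increasing height, breaking ties arbitrarily. If $m$ precedes $\tilde m$, then either $\tilde h\ge h+3$, or $\tilde h=h$ and $\tilde u\ne u$. In both cases $g(m,\tilde m)\ge3$. Proposition 3.4(c) gives a scheme with at most $C(L^d+nK^d)\le Cn^{s/2}$ neurons.

Suppose now that $\kappa>0$. The upper bound follows from the proof of Theorem 2.3, where (2.5) served only to bound the weights. On each of the finitely many open intervals where $\sigma'$ is continuous, either $\sigma'\equiv0$ or $\sigma'\ge\kappa$. Let $V$ be the finite set of values taken by $\sigma$ on intervals of the first kind.

Apply Proposition 3.3 with $q:=2|V|+2$, $\eta:=1/(4q)$, and $\varepsilon_0:=1/(72q^3)$. At most $n^s/4$ cells are discarded. In (i), the values $\sigma(u_i)$ increase strictly, so each point of $V$ lies in at most two of the intervals $[\sigma(u_i),\sigma(u_{i+1})]$. One of these intervals therefore misses $V$. For its index $i$,
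$$\psi_m(x)\le u_{i+1}-u_i\le\frac{\sigma(u_{i+1})-\sigma(u_i)}{\kappa}<\frac3{2q\gamma\kappa}=\frac{3L_\sigma}{\kappa}\,\alpha.$$
By (3.4), Proposition 3.2 applies with $\Lambda$ depending only on $\sigma$. Each class thus has at most $Cn^{(s-1)/2}$ cells, and (3.3) gives $N_1+n^{(s-1)/2}N_2\ge cn^s$. $\square$

*Proof of Theorem 2.5.* For the Heaviside function, the upper bound is the construction of [3]. For the rectifier, take $\Gamma$ large in
$$\sum_{m\in G}\Big(a_m-\Gamma\sum_{i=1}^s\big[(m_i-nx_i)_++(nx_i-m_i-1)_+\big]\Big)_+.$$

For the lower bound, apply Proposition 3.3 with $q=2$ and $\eta=72\varepsilon$, where $\varepsilon_0$ is chosen so that $\eta\le1/24$. At most $n^s/4$ cells are discarded. By (3.3), it suffices to bound the size of each class by a constant. For the Heaviside function all classes are empty, because (i) requires three distinct values of $\sigma$.

Let $\sigma(t)=t_+$. In (i) we have $\sigma(u_1)>\sigma(u_0)\ge0$, so $u_2-u_1=\sigma(u_2)-\sigma(u_1)$. Also $u_1-u_0\ge\sigma(u_1)-\sigma(u_0)$. Hence
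$$|\gamma\psi_m-1/2|<2\eta\quad\text{on }E_m.$$
Write $\gamma\psi_m(x)=(\omega_m\cdot x+\theta_m)_+$. Then $|\omega_m\cdot x+\theta_m-1/2|<2\eta$ on $E_m$, and (3.1) gives $|\omega_m|\le Cn\eta\le C$.

Choose any $x_m\in E_m$. For $\tilde m\ne m$ in the class, (ii) gives $\omega_m\cdot x_{\tilde m}+\theta_m<1/4+\eta$. Therefore
$$\omega_m\cdot(x_m-x_{\tilde m})>1/4-3\eta\ge1/8.$$
Proposition 3.1, with $\delta$ a constant, completes the proof. $\square$

## 4. Retraining two weights

With two weights, a cell can be isolated within its block by a slab instead of a half-space, and the block need not lie on a convex surface. This is enough to come within a logarithmic factor of (2.3), with weights of polynomial size.

**Theorem 4.1.** *Let $\sigma$ be a sigmoid satisfying (2.5). There is $A_0=A_0(s,\sigma)$ such that, for $0<\varepsilon\le1/4$,*
$$c\,n^{s/2}\le\nu_2\big(n,\varepsilon,(n/\varepsilon)^{A_0}\big)\le C\,(n\log n)^{s/2}.$$
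*If $s=2$, the logarithm can be omitted.*

Since (2.3) holds for every $k$, further weights can save at most a logarithmic factor. We do not know whether some unbounded factor is necessary when $s\ge3$ and $k$ is fixed.

The theorem has a consequence for the rectifier. Writing the ramp as $t_+-(t-1)_+$ doubles the number of neurons and replaces each $v_{l,j}$ by four weights. Thus $C(n\log n)^{s/2}$ rectifier neurons suffice with eight weights per cell, in contrast with Theorem 2.5.

*Proof of Theorem 4.1.* The lower bound is (2.3). If $s=2$, take zero slopes, and form blocks by fixing $m_1$ and the residue of $m_2$ modulo $3$. Proposition 3.4(b) then gives $O(n)$ neurons. For $s\ge3$ the construction has three steps.

*Step I. The blocks.* Let $D,M\ge1$ be integers, put $B:=16dDM^2$, and assume that
$$B^{D+1}\le n.\tag{4.1}$$
For $m\in G$ and $1\le i\le d$, expand $m_i$ in base $B$. For $1\le j\le D$, let $u_{i,j}\in\{0,\dots,M-1\}$ be the residue modulo $M$ of the digit multiplying $B^j$. Regard $u=(u_{i,j})$ as a vector in $\mathbf Z^{dD}$, and define
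$$r_i:=m_i-\sum_{j=1}^Du_{i,j}B^j,\qquad p_i(m):=8\sum_{j=1}^Du_{i,j}B^{-j},\qquad h:=(m_s\bmod B)-4|u|^2.$$
We have $0\le p_i(m)\le16M/B\le1/d$.

Form blocks by fixing $r_1,\dots,r_d$ and $h$. They are additive. Since $M$ divides $B$, each $r_i$ takes at most
$$B\,(B/M)^D\,\lceil n/B^{D+1}\rceil\le2n/M^D$$
values. Also $-B/4\le h<B$. Consequently
$$J\le M^{dD},\qquad T\le2B\,(2n/M^D)^d.\tag{4.2}$$

*Step II. Separation within a block.* Let $m\ne\tilde m$ belong to one block. Then
$$\tilde m_s-m_s\equiv4|\tilde u|^2-4|u|^2\pmod B.$$
If $\tilde u=u$, then $\tilde m'=m'$, and $g(m,\tilde m)$ is a nonzero multiple of $B$.

Suppose that $\tilde u\ne u$. We have
$$p(m)\cdot(\tilde m'-m')=8\sum_{i=1}^d\sum_{j,l=1}^Du_{i,j}\,(\tilde u_{i,l}-u_{i,l})\,B^{l-j}.$$
The terms with $l>j$ are multiples of $B$. The terms with $l=j$ sum to $8u\cdot(\tilde u-u)$. The terms with $l<j$ sum to a number $E$ with
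$$|E|\le\frac{8dDM^2}{B-1}\le1.$$
Hence $g(m,\tilde m)$ differs from $4|\tilde u-u|^2-E$ by an integer multiple of $B$. Since $1\le|\tilde u-u|^2\le dDM^2$, the latter number lies in $[3,B/4+1]\subseteq[3,B-3]$. Thus $|g(m,\tilde m)|\ge3$ in all cases.

*Step III. The parameters.* Put
$$t:=\log n,\qquad K:=(n^{s-2}t^s)^{1/(2d)},\qquad D:=\Big\lfloor\frac{2\log K}{d\log t}\Big\rfloor,\qquad M:=\lceil K^{1/D}\rceil.$$
As $n\to\infty$, we have $D\asymp t/\log t$ and
$$t^{d/2}\le K^{1/D}\le t^{d/2+d/(2D)}=(1+o(1))\,t^{d/2}.$$
Since $d\ge2$, it follows for large $n$ that
$$K\le M^D\le K(1+1/t)^D\le eK,\qquad16dD\le t,\qquad B\le t^s.$$
Using also $t^D\le K^{2/d}$, we obtain
$$B^{D+1}\le t^s\,t^DM^{2D}\le e^2t^sK^{2+2/d}=n^{1-1/d^2+o(1)}.$$
So (4.1) holds for large $n$. Finally, $K^d=n^{(s-2)/2}t^{s/2}$, and (4.2) gives
$$nJ\le CnK^d=C(nt)^{s/2},\qquad T\le Ct^sn^dK^{-d}=C(nt)^{s/2}.$$
Proposition 3.4(b) now yields the theorem. $\square$

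## Bibliography

1. F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. U.S.A. **32** (1946), 331–332.
2. E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. **16** (1975), 852–853.
3. C. K. Chui, X. Li, and H. N. Mhaskar, *Neural networks for localized approximation*, Math. Comp. **63** (1994), 607–623.
4. ———, *Limitations of the approximation capabilities of neural networks with one hidden layer*, Adv. Comput. Math. **5** (1996), 233–243.
5. T. De Ryck, S. Lanthaler, and S. Mishra, *On the approximation of functions by tanh neural networks*, Neural Networks **143** (2021), 732–750.
6. R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory **10** (1974), 227–236.
7. N. Hahm and B. I. Hong, *Extension of localised approximation by neural networks*, Bull. Austral. Math. Soc. **59** (1999), 121–131.
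8. G.-B. Huang, *Learning capability and storage capacity of two-hidden-layer feedforward networks*, IEEE Trans. Neural Networks **14** (2003), 274–281.
9. Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang, *Large point-line matchings and small Nikodym sets*, preprint, 2026, arXiv:2601.19879.
10. T. Nagler, *Optimal approximation of smooth functions by ReLU neural networks*, preprint, 2026, arXiv:2610.22693.
11. C. Pohoata, *The sharp exponent for the minimal distance problem*, preprint, 2026, arXiv:2607.20422.
12. Z. Shen, H. Yang, and S. Zhang, *Nonlinear approximation via compositions*, Neural Networks **119** (2019), 74–84.
13. V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math. **375/376** (1987), 406–443.
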